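\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bR}{\mathbb R}
\newcommand{\bT}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\de}{\,\mathrm d}
\newcommand{\id}{\mathbb I_d}

\begin{document}

\title{Sharp Bounds on the Number of Noise Levels in Discrete-Time Score Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A discrete-time diffusion model is trained at finitely many noise levels, and its sampler sees the data only through the scores learned there. The Runge--Kutta analysis of Huang, Huang and Lin needs these levels to be spaced by $O(1/(d\log d))$ in dimension $d$. We determine how sparse they can be. For targets supported on an arbitrary compact set $K$ and a polynomially small score matching loss $\varepsilon^2$, the least number of levels from which some sampler attains small total variation error is
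\[
\Theta\Bigl(\frac{1}{\sqrt{\log(1/\varepsilon)}}\int_0^{b_*} r_K(b)\de b\Bigr),
\]
up to an additive logarithmic term. Here $b_*^2$ is the final signal-to-noise ratio and $r_K$ is determined by the local metric entropy of $K$. The lower bound allows unlimited score evaluations, and the learned score in it is the exact score of another distribution. For the cube and a uniform grid of spacing $\Delta t$, the score error is amplified by $\exp(\Theta(d\,\Delta t^2))$, up to polynomial factors. We also construct an explicit Runge--Kutta scheme, with many stages but all stage times on the grid, whose error is $O(d^{3/4}\varepsilon_{\rm score}^{1/2}+\sqrt d(\sqrt dH)^p)$ at step size $H$. The earlier bound is $O(d^{7/4}\varepsilon_{\rm score}^{1/2}+d(dH)^p)$.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A score-based generative model adds Gaussian noise to the data, learns the gradient of the log-density of the noisy data, and uses it to run the noising process backward \cite{ho,song}. The backward dynamics can be a stochastic differential equation or the probability flow ordinary differential equation (ODE). In discrete-time training, the score is fitted only on a finite grid $\bT$ of noise levels. The loss says nothing about the network at other times, and the grid cannot be refined once training has ended.

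Huang, Huang and Lin \cite{HHL} built this constraint into the convergence theory of ODE solvers. They assume score accuracy only on a uniform grid and require every Runge--Kutta stage time to be a grid point. For a target in a cube, a learned score with two bounded derivatives, and a scheme of order $p$, they bound the total variation error by
\begin{equation}\label{e:HHL}
O\bigl(d^{7/4}\varepsilon_{\rm score}^{1/2}+d(dH)^p\bigr),\qquad\text{provided}\quad H\lesssim \frac{\sigma_\tau^6}{d\log(2d)} .
\end{equation}
Here $H$ is the step size and $\sigma_\tau$ is the final noise scale. A step is at least as long as the grid spacing, so \eqref{e:HHL} asks for $d^{1+1/p}$ trained levels. The high-order ODE guarantees in \cite{HHL0,LZWC} also use more than $d$ time points. This raises a question about the training objective itself. How fine must the grid be for a small loss on it to determine the distribution, however much computation the sampler uses?

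The closest results concern the number of score queries. Xun and Price \cite{XP} showed with random codes that a sampler making polynomially many queries must visit $\Omega(\sqrt{d/\log(d/\varepsilon)})$ levels. Their sampler may choose its levels adaptively, and the query limit is what keeps it from finding the codewords. Wang and Zhang \cite{WZ} gave a stochastic sampler for the cube that visits $O(\sqrt d\log^{5/2}d)$ levels per run and interpolates the score in time between them. They also study levels fixed in advance. Chen et al.\ \cite{CCC} gave a stochastic sampler with $\widetilde O(\sqrt{d_\star})$ queries at adaptively chosen times, where $d_\star$ is an intrinsic dimension. Earlier, Song and Ermon \cite{SE} proposed a spacing of order $d^{-1/2}$ as a heuristic.

Thus the order $\sqrt d$ is known, up to logarithms, for polynomial-query stochastic samplers on the cube at polynomial accuracy. These results do not say whether unlimited computation can replace missing levels, whether greater accuracy can, or how the answer depends on the support. They also do not cover deterministic solvers. We address these four questions; see Table~\ref{t:compare}.

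\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
paper & number of levels & sampler & choice of levels\\
\midrule
\cite{HHL} & $\widetilde O(d^{1+1/p})$ & Runge--Kutta & fixed\\
\cite{XP} & $\Omega(\sqrt{d/L})$ & any, polynomially many queries & adaptive\\
\cite{WZ} & $O(\sqrt d\log^{5/2}d)$ & stochastic & drawn for each run\\
\cite{CCC} & $\widetilde O(\sqrt d)$ & stochastic & adaptive\\
Theorem~\ref{t:count} & $\Theta(\sqrt{d/L})$ & any, unlimited queries & fixed\\
Theorem~\ref{t:RK} & $\widetilde O(d^{(1+1/p)/2})$ & Runge--Kutta & fixed\\
\bottomrule
\end{tabular}
\medskip
\caption{Noise levels for targets in $[-1,1]^d$, with the stopping time and the total variation tolerance fixed. Here $L=\log(1/\varepsilon)$ and $\log d\ll L\ll d/\log^2d$. Theorem~\ref{t:count} applies to every compact support.}
\label{t:compare}
\end{table}

\subsection{Our Contributions}
\begin{itemize}
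\item In Theorem~\ref{t:count}, we determine the optimal number of trained levels for every compact support $K$, up to universal factors and an additive logarithm. No regularity of $K$ is assumed.
\item In Theorems~\ref{t:lower} and~\ref{t:upper}, we bound from both sides how much a gap in the grid amplifies the score error. In the setting of \cite{HHL}, the largest admissible spacing at polynomially small $\varepsilon$ is of order $\sigma_\tau^2\sqrt{\log(1/\varepsilon)/d}$ (Corollary~\ref{c:uniform}).
\item In Theorem~\ref{t:RK}, we show that a Runge--Kutta scheme aligned with the grid can take $H\asymp\sigma_\tau^2/\sqrt d$ under the score assumptions of \cite{HHL}. Its error contains $d^{(p+1)/2}H^p$ in place of $d^{p+1}H^p$. No sampler can lower this exponent of $d$ below $p/2$.
\end{itemize}

\subsection{Notations}
\begin{itemize}
\item Time: $t$ always denotes forward time, so samplers run from large $t$ down to $\tau>0$.
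\item Norms: $|\cdot|$ is the Euclidean norm, $\|\cdot\|_F$ is the Frobenius norm, $\|\cdot\|_1$ is the norm of $L^1(\bR^d)$, and $\TV(q,q')=\frac12\|q-q'\|_1$.
\item Gaussians: $Z$ is a standard Gaussian vector in $\bR^d$, with density $\phi$.
\item Constants: $c,C>0$ may change between lines. They are universal, except that $C$ may depend on $p,\tau,\Gamma$ in Theorem~\ref{t:RK}, Section~\ref{s:RK} and Appendix~\ref{s:time}.
\end{itemize}

\section{Score-based Generative Model on a Finite Grid}

\subsection{Forward and Reverse Process}
Fix a compact set $K\subset\bR^d$ of diameter $R>0$. For a target $\mu$ supported on $K$ and $Y\sim\mu$, the Ornstein--Uhlenbeck process has marginals
\[
X_t\overset{d}{=}\lambda_tY+\sigma_tZ,\qquad \lambda_t=e^{-t},\quad \sigma_t^2=1-e^{-2t}.
\]
We write $q_t$ for the density of $X_t$ and $s_t^*=\nabla\log q_t$ for its score. Then
\begin{equation}\label{e:FP}
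\partial_tq_t=\Delta q_t+\nabla\cdot(xq_t)=\nabla\cdot\bigl((x+s_t^*)q_t\bigr),
\end{equation}
and the probability flow ODE moves with velocity $x+s_t^*(x)$ as $t$ decreases.

We measure noise levels by $b(t)=\lambda_t/\sigma_t$. Up to the factor $\sigma_t$, the variable $X_t$ is
\[
U_b=bY+Z,\qquad b=b(t).
\]
The final level is $b_*=b(\tau)$. Another variance schedule only reparametrizes this family, so Theorems~\ref{t:count}--\ref{t:upper} apply to it unchanged.

\subsection{Score Matching}
A \emph{grid} is a set $\bT\subset[\tau,\infty)$ of $N$ times that contains $\tau$. Its levels are $b_1<\dots<b_N=b_*$, and we put $b_0=0$. A \emph{learned score} is a family $s=(s_t)_{t\in\bT}$ of Borel vector fields. Its excess training loss is
\begin{equation}\label{e:loss}
\cL(\mu,s)=\sum_{t\in\bT}\sigma_t^2\int|s_t-s_t^*|^2q_t\de x .
\end{equation}
Each term equals the unweighted mean square error of $u\mapsto\sigma_ts_t(\sigma_tu)$ as an estimate of the score of $U_{b(t)}$.

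A \emph{sampler} is any rule $\mathcal A$ that assigns to $s$ a probability measure $\mathcal A(s)$ on $\bR^d$. It may depend on $K,\bT,\varepsilon$ and may inspect $s$ everywhere. The best possible guarantee is
\[
\cR(K,\bT,\varepsilon)=\inf_{\mathcal A}\ \sup\bigl\{\TV(\mathcal A(s),q_\tau):\ \mu(K)=1,\ \cL(\mu,s)\le\varepsilon^2\bigr\}.
\]

\subsection{ODE Solver}\label{s:solver}
Let $\bT=\{\tau,\tau+\Delta t,\dots,T\}$ be uniform. Fix integers $p,n\ge1$, put $H=p\Delta t$, and suppose that $[\tau,T]$ is divided into blocks of length $H$. The \emph{nodes} of a block $[u-H,u]$ are the grid times $u_i=u-i\Delta t$, $0\le i<p$. Let $\omega_i$ be their Lagrange basis polynomials, and set
\[
\Pi s_t(x)=\sum_{i=0}^{p-1}\omega_i(t)s_{u_i}(x),\qquad t\in(u-H,u].
\]
With $h=H/n$ and $\widetilde Y_T\sim\cN(0,\id)$, iterate
\begin{equation}\label{e:scheme}
\widetilde Y_{t-h}=\widetilde Y_t+h\sum_{i=0}^{p-1}\omega_i(t)\bigl(\widetilde Y_t+s_{u_i}(\widetilde Y_t)\bigr),\qquad t=T,T-h,\dots,\tau+h .
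\end{equation}
Each block is one explicit Runge--Kutta step of size $H$ with $np$ stages. All stage times lie in $\bT$, and each node is used $n$ times. We denote the law of $\widetilde Y_\tau$ by $\widetilde q_\tau$.

\section{Optimal Training Grids and Main Results}

For $\rho>0$, let $M(\rho)$ be the largest cardinality of a subset of $K$ whose pairwise distances all lie in $[\rho,4\rho]$. Define
\begin{equation}\label{e:r}
r(b)=r_K(b)=\sup\{\rho>0:\ \log M(\rho)\ge b^2\rho^2\},\qquad b>0,
\end{equation}
with $\sup\emptyset=0$. The function $r$ is nonincreasing and at most $R$. Radii of this type govern the estimation of $y\in K$ from $by+Z$; see \cite{LeCam,Birge,Neykov}. Our main result shows that the integral of $r$ governs the size of the training grid.

\begin{theorem}\label{t:count}
Put
\[
\Lambda=\int_0^{b_*}r(b)\de b,\qquad J=\log(2+b_*R),\qquad L=\log(1/\varepsilon),
\]
and assume $L\ge CJ$.
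\begin{enumerate}
\item Every grid with $\cR(K,\bT,\varepsilon)<1/5$ has $N\ge c\Lambda/\sqrt L-CJ$.
\item Some grid with $N\le C\Lambda/\sqrt L+CJ$ has $\cR(K,\bT,\varepsilon)\le\varepsilon^{1/2}$.
\end{enumerate}
\end{theorem}

It follows from two bounds that hold for every grid and every $\varepsilon>0$.

\begin{theorem}\label{t:lower}
Suppose that $0\le b<b'\le b_*$, that no level of $\bT$ lies in $(b,b')$, and that $a=(b'-b)\,r(8b')\ge C$. Then
\[
\cR(K,\bT,\varepsilon)\ge\min\Bigl\{\frac15,\ \frac{\varepsilon\,e^{ca^2}}{6\sqrt N(1+b_*R)}\Bigr\}.
\]
This remains true if the learned score is required to be the exact score of a distribution on $K$.
\end{theorem}

\begin{theorem}\label{t:upper}
For $1\le k\le N$, put $a_k=(b_k-b_{k-1})\,r(b_{k-1}/32)$ if $b_k\le\frac{17}{16}b_{k-1}$, and $a_k=(b_k-b_{k-1})R$ otherwise. Then
\[
\cR(K,\bT,\varepsilon)\le18\sqrt N\,\varepsilon\,\exp\bigl(128\max_ka_k^2\bigr).
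\]
\end{theorem}

We next specialize to the setting of \cite{HHL}.

\begin{corollary}\label{c:uniform}
For $K=[-1,1]^d$ we have $r(b)\asymp\sqrt d\min\{1,1/b\}$, and hence $\Lambda\asymp\sqrt d\log(1+b_*)$. Let $\bT=\{\tau,\tau+\Delta t,\dots,T\}$ with $\tau\le1$ and $T\ge2+\frac12\log d$. If $a=\sqrt d\,\Delta t/\sigma_\tau^2$ satisfies $C\le a\le c\sqrt d$, then
\[
\min\Bigl\{\frac15,\ \frac{c\,\sigma_\tau}{\sqrt{Nd}}\,\varepsilon\,e^{ca^2}\Bigr\}\le\cR(K,\bT,\varepsilon)\le\sqrt N\,\varepsilon\,e^{Ca^2}.
\]
\end{corollary}

For the ODE solver we use the regularity assumption of \cite{HHL}, with its powers of $\tau$ absorbed into one constant.

\begin{assumption}\label{a:reg}
The target is supported on $[-1,1]^d$. For every $t\in\bT$, the field $s_t$ is $C^2$, the first and second partial derivatives of its components are bounded by $\Gamma$, and $|s_t(x)|\le\Gamma(\sqrt d+|x|)$.
\end{assumption}

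\begin{theorem}\label{t:RK}
Consider the scheme \eqref{e:scheme} under Assumption~\ref{a:reg}. Suppose that $T\ge1$, that $\Delta t\,\cL(\mu,s)\le\varepsilon_{\rm score}^2$, and that $H\le c\,\sigma_\tau^2/\sqrt d$. Then
\[
\TV(q_\tau,\widetilde q_\tau)\le\TV(q_T,\cN(0,\id))+C\Bigl(T^{3/4}d^{3/4}\varepsilon_{\rm score}^{1/2}+T\sqrt d\,(\sqrt dH)^p+\frac{Td^2H}{n}\Bigr),
\]
where $C$ depends only on $p,\tau,\Gamma$.
\end{theorem}

The last term can be made as small as we like by increasing $n$, without training at any new level.

\subsection{Proof Mechanism}
Given two targets, choose one by a fair coin and try to recover the coin from $U_b$. The two scores are close whenever the posterior of the coin is nearly locally constant. This happens both when the coin is almost invisible and when it is almost certain. So the scores need only differ while the posterior passes from one regime to the other, and the question is whether this passage fits inside a gap of the grid.

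For the lower bound, we make it fit by using two random codes, as in Wyner's wiretap construction \cite{Wyner}. Their analysis uses the standard decoding and soft covering arguments \cite{Shannon,HV}. The narrow transition of a random code was applied to diffusion models in \cite{XP}, and the blindness of scores to the weights of separated components is discussed in \cite{WK}. Here the code must lie in an arbitrary set $K$ and have its transition in a prescribed gap. We arrange this by passing to a suitable subset of a local packing. The sampler may know every codeword, since only one mixture weight is hidden.

For the upper bound, the Gaussian Poincar\'e inequality shows that the posterior at a trained level is close to a function of the clean sample. We then use an observation from the adjacent noisier level to imitate one from this level. This is a form of sample amplification \cite{AGHSV}, and its cost is controlled by $r$. It follows that little information about the coin is lost across the gap.

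For the ODE solver, we use that the score at a \emph{fixed point} varies on the time scale $d^{-1/2}$. Wang and Zhang \cite{WZ} use this fact to interpolate scores for a stochastic sampler. A deterministic solver also needs control of the divergence of the interpolation error. We obtain it from the estimate $\int\|\partial_t^ks_t^*\|^2_{L^2(q_t)}\de t\le Cd^k$, which is a factor $d$ below the direct moment bound. The learned-score error is handled by the interpolation argument of \cite{HHL0}.

\begin{remark}
Fix $\tau$ and $p$. No sampler satisfies, for all $H$, the bound of Theorem~\ref{t:RK} with its last two terms replaced by $Td^\gamma H^p$ for some $\gamma<p/2$. Indeed, take $H=d^{-\beta}$ with $\max\{0,\gamma/p\}<\beta<1/2$, take $T\sim\log d$, and let $\varepsilon$ be a sufficiently negative power of $d$. The proposed bound tends to zero, while $\cR\ge1/5$ by Corollary~\ref{c:uniform}. The learned score in this example is an exact score, so it satisfies Assumption~\ref{a:reg} with $\Gamma=\Gamma(\tau)$, and its higher derivatives are bounded as well \cite[Appendix E]{HHL}.
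\end{remark}

\begin{remark}
Suppose $M(\rho)\le e^k$ for all $\rho$, where $k\ge1$. This covers sets of doubling dimension $O(k)$ and sets of at most $e^k$ points. Then $r(b)\le\min\{R,\sqrt k/b\}$, so $CJ(1+\sqrt{k/L})$ fixed levels suffice in any ambient dimension.
\end{remark}

\begin{remark}
Our upper bounds save trained levels, not computation. The sampler in Theorem~\ref{t:upper} searches over distributions on $K$. For total variation error $\delta$, Theorem~\ref{t:RK} uses $\widetilde O(d^{(1+1/p)/2}\delta^{-1/p})$ levels but $\widetilde O(d^2/\delta)$ evaluations.
\end{remark}

\section{Label Posteriors and Main Proofs}

We use two standard Gaussian inequalities \cite{BLM}. For a smooth function $F$, the Poincar\'e inequality states that $\operatorname{Var}F(Z)\le\E|\nabla F(Z)|^2$. If $F$ is $A$-Lipschitz, then $\mathbb P(F(Z)-\E F(Z)\ge u)\le e^{-u^2/(2A^2)}$ for $u>0$.

\subsection{The Posterior of a Binary Label}
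Let $\mu_+,\mu_-$ be distributions on $K$. Let $B$ be a uniform sign and $Y\sim\mu_B$. Write $\pi_b^\pm$ for the density of $U_b$ given $B=\pm1$, and put
\[
\bar\pi_b=\frac{\pi_b^++\pi_b^-}2,\qquad f_b(u)=\E[B\mid U_b=u],\qquad G(b)=\E f_b(U_b)^2,\qquad I(b)=\E|\nabla f_b(U_b)|^2 .
\]
Then $\pi_b^\pm=\bar\pi_b(1\pm f_b)$, so
\begin{equation}\label{e:TVG}
\TV(\pi_b^+,\pi_b^-)=\E|f_b(U_b)|\ge G(b).
\end{equation}
For $b<b'$, couple the observations by $U_b=(b/b')U_{b'}+\sqrt{1-(b/b')^2}\,Z'$, with $Z'$ an independent standard Gaussian. Then
\begin{equation}\label{e:mart}
f_b(U_b)=\E[f_{b'}(U_{b'})\mid U_b].
\end{equation}
In particular $G$ is nondecreasing.

\begin{lemma}\label{l:label}
For every learned score $s$ and every $b\ge0$,
\begin{align}
\sum_{k=1}^NI(b_k)&\le\tfrac12\bigl(\cL(\mu_+,s)+\cL(\mu_-,s)\bigr),\label{e:Iloss}\\
I(b)&\le(1+bR)^2\min\{G(b),1-G(b)\}^{1/2}.\label{e:IG}
\end{align}
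\end{lemma}

\begin{proof}
Fix a level and drop it from the notation. Let $e_\pm$ be the difference between $\nabla\log\pi^\pm$ and the rescaled learned score. Since $f=\tanh(\frac12\log(\pi^+/\pi^-))$, we have $\nabla f=\frac12(1-f^2)(e_+-e_-)$. By Cauchy--Schwarz,
\[
|e_+-e_-|^2\le\frac2{1-f^2}\bigl((1+f)|e_+|^2+(1-f)|e_-|^2\bigr).
\]
Hence $\bar\pi|\nabla f|^2\le\frac12(\pi^+|e_+|^2+\pi^-|e_-|^2)$. Integrating and summing over the levels gives \eqref{e:Iloss}.

Let $\bar Y=\E[Y\mid U_b=u]$, so that $|Y-\bar Y|\le R$. Differentiating the posterior gives
\[
\nabla f=b\,\E[(B-f)(Y-\bar Y)\mid U_b=u],\qquad \nabla^2f=b^2\,\E[(B-f)(Y-\bar Y)^{\otimes2}\mid U_b=u].
\]
Thus $|\nabla f|^2\le b^2R^2(1-f^2)$ and $\|\nabla^2f\|_F\le b^2R^2$. The first bound yields $I\le b^2R^2(1-G)$. Next fix $y\in K$, and put $F(z)=f(by+z)$ and $\mathsf LF=\Delta F-z\cdot\nabla F$. Gaussian integration by parts gives
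\[
\E|\nabla F(Z)|^2=-\E[F\,\mathsf LF],\qquad \E(\mathsf LF)^2=\E|\nabla F|^2+\E\|\nabla^2F\|_F^2\le(1+bR)^4 .
\]
Averaging over $y$ and using Cauchy--Schwarz, we get $I\le(1+bR)^2\sqrt G$. This proves \eqref{e:IG}.
\end{proof}

\subsection{Proof of the Lower Bound, Theorem~\ref{t:lower}}

\begin{proposition}\label{p:code}
Let $0\le b<b'$ and $a=(b'-b)r(8b')\ge512$. There are finitely supported distributions $\mu_\pm$ on $K$ such that
\[
G(b)+1-G(b')\le9\eta,\qquad \eta=\exp(-2^{-19}a^2).
\]
\end{proposition}

\begin{proof}
By \eqref{e:r}, there are $\rho\ge r(8b')/2$ and a finite set $S\subset K$ with pairwise distances in $[\rho,4\rho]$ such that $\log|S|\ge64x^2$, where $x=b'\rho$. Put $w=(b'^2-b^2)\rho^2$. Since $(b'-b)\rho\ge a/2$, we have
\begin{equation}\label{e:w}
x\ge a/2\ge256,\qquad w\ge ax/2\ge\max\{256x,\ a^2/4\}.
\end{equation}
In particular $e^{-w/128}\le\eta$.

\smallskip
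\textbf{Information gained across the gap.}
Let $P$ be uniform on $S$, and let $\pi_v$ be the density of $vY+Z$ for $Y\sim P$. For $y\in S$ and $0\le v\le b'$, define
\[
i_v(y,z)=\log\frac{\phi(z)}{\pi_v(vy+z)}=-\log\int e^{v\langle z,y'-y\rangle-v^2|y'-y|^2/2}P(\mathrm dy'),\qquad D_v(y)=\E\,i_v(y,Z).
\]
The function $i_v(y,\cdot)$ is $4x$-Lipschitz. The number $D_v(y)$ is a relative entropy, and Jensen's inequality gives $0\le D_v(y)\le8x^2$. Its average under $P$ is the mutual information between $Y$ and $vY+Z$.

By Fano's inequality, every guess of $Y$ from $vY+Z$ is wrong with probability at least $1-(8x^2+\log2)/(64x^2)\ge3/4$. Apply this to a point of $S$ nearest to the posterior mean $\bar Y_v$. A wrong guess forces $|\bar Y_v-Y|\ge\rho/2$, so $\E|\bar Y_v-Y|^2\ge3\rho^2/16$. The I-MMSE identity \cite{GSV} states that the derivative in $v$ of the mutual information is $v\,\E|\bar Y_v-Y|^2$. Therefore
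\begin{equation}\label{e:gain}
\int(D_{b'}-D_b)\de P\ge\frac{3w}{32}.
\end{equation}

\smallskip
\textbf{Choice of the code size.}
For $\ell\in[0,8x^2]$, let
\[
S_\ell=\{y\in S:\ D_b(y)+w/32\le\ell\le D_{b'}(y)-w/32\}.
\]
For fixed $y$, the set of $\ell$ with $y\in S_\ell$ has length at least $D_{b'}(y)-D_b(y)-w/16$. By \eqref{e:gain}, $\int_0^{8x^2}P(S_\ell)\de\ell\ge w/32$. Using \eqref{e:w}, we can fix $\ell$ with
\[
P(S_\ell)\ge\frac{w}{256x^2}\ge\frac1x\ge e^{-w/256}.
\]
Let $P'$ be uniform on $S_\ell$, with corresponding densities $\pi_v'$. Then $\pi'_v\le e^{w/256}\pi_v$. For $y\in S_\ell$, Gaussian concentration gives
\begin{equation}\label{e:conc}
\mathbb P\bigl(i_b(y,Z)>\ell-w/64\bigr)\le\eta,\qquad \mathbb P\bigl(i_{b'}(y,Z)<\ell+w/64\bigr)\le\eta,
\end{equation}
because $(w/64)^2/(32x^2)\ge2^{-19}a^2$.

Put $Q=\lceil e^\ell\rceil\le2e^\ell$. Draw $y_1^\pm,\dots,y_Q^\pm$ independently from $P'$, and let $\mu_\pm=Q^{-1}\sum_j\delta_{y_j^\pm}$. It suffices to prove the claim in expectation over these points.

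\smallskip
\textbf{Estimate at level $b'$.}
We have $1-G(b')\le2\int\min\{\pi_{b'}^+,\pi_{b'}^-\}$ and
\[
\min\{\pi_{b'}^+,\pi_{b'}^-\}\le\frac1Q\sum_j\min\{\phi(\cdot-b'y_j^+),\,Q\pi_{b'}^-\}.
\]
The density $\pi_{b'}^-$ is independent of the $y_j^+$ and has mean $\pi'_{b'}$. By concavity of the minimum and \eqref{e:conc}, with $y\sim P'$,
\[
\E[1-G(b')]\le2\,\E\min\bigl\{1,\ Qe^{w/256-i_{b'}(y,Z)}\bigr\}\le2\bigl(\eta+2e^{-w/128}\bigr)\le6\eta .
\]

\smallskip
\textbf{Estimate at level $b$.}
By \eqref{e:TVG}, the triangle inequality and symmetry, $\E G(b)\le\E\|\pi_b^+-\pi_b'\|_1$. Let $\phi_y(u)$ equal $\phi(u-by)$ where $\phi(u-by)\le e^{\ell-w/64}\pi_b(u)$, and zero elsewhere. By \eqref{e:conc}, this truncation removes mass at most $\eta$. At each $u$, the variance of $Q^{-1}\sum_j\phi_{y_j^+}(u)$ is at most
\[
Q^{-1}\,\E\,\phi_y(u)^2\le e^{-w/64}\pi_b(u)\pi_b'(u).
\]
Hence
\[
\E G(b)\le2\eta+e^{-w/128}\int\sqrt{\pi_b\pi_b'}\le3\eta .
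\]
Adding the two estimates completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Take $\mu_\pm$ from Proposition~\ref{p:code}, with $a$ so large that $9\eta\le1/10$. Every grid level is at most $b$ or at least $b'$. Monotonicity of $G$ and \eqref{e:IG} therefore give $I(b_k)\le3(1+b_*R)^2\sqrt\eta$ for all $k$.

Let $s$ be the exact score of $(\mu_++\mu_-)/2$. For $0<\kappa\le1/2$, consider the targets
\[
\nu_\pm=\frac{1\pm\kappa}2\mu_++\frac{1\mp\kappa}2\mu_- .
\]
Their densities at level $v$ are $\bar\pi_v(1\pm\kappa f_v)$, so
\[
\cL(\nu_\pm,s)=\sum_{k=1}^N\int\frac{\kappa^2|\nabla f_{b_k}|^2}{1\pm\kappa f_{b_k}}\,\bar\pi_{b_k}\le6\kappa^2N(1+b_*R)^2\sqrt\eta .
\]
Both losses are at most $\varepsilon^2$ for
\[
\kappa=\min\Bigl\{\frac12,\ \frac{\varepsilon\,\eta^{-1/4}}{\sqrt{6N}(1+b_*R)}\Bigr\}.
\]
At time $\tau$, the two laws are at total variation distance $\kappa\,\E|f_{b_*}(U_{b_*})|\ge\kappa G(b')\ge0.9\kappa$. Thus $\mathcal A(s)$ is at distance at least $0.45\kappa$ from one of them.
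\end{proof}

\subsection{Proof of the Upper Bound, Theorem~\ref{t:upper}}
We return to arbitrary $\mu_\pm$ and prove a one-step estimate.

\begin{proposition}\label{p:gap}
Let $0\le b<b'$ and $\delta=b'-b$. Suppose that a Borel map $\widehat y:\bR^d\to\bR^d$ satisfies
\begin{equation}\label{e:A}
\sup_{y\in K}\E\exp\bigl(2\delta^2|\widehat y(by/\sqrt2+Z)-y|^2\bigr)\le A^2 .
\end{equation}
Then
\[
\TV(\pi_{b'}^+,\pi_{b'}^-)\le\TV(\pi_b^+,\pi_b^-)+2(1+A)\sqrt{I(b')}.
\]
\end{proposition}

\begin{proof}
Use the coupling of \eqref{e:mart}, and let $\xi$ be an independent standard Gaussian. Define
\[
\widetilde U=U_b+\delta\,\widehat y\Bigl(\frac{U_b+\xi}{\sqrt2}\Bigr),\qquad g(y)=\E f_{b'}(b'y+Z),\qquad F_y(z)=f_{b'}(b'y+z)-g(y).
\]
The Poincar\'e inequality, applied conditionally on $Y$, gives $\E F_Y(Z)^2\le I(b')$. In particular,
\begin{equation}\label{e:g1}
\E|f_{b'}(U_{b'})-g(Y)|\le\sqrt{I(b')}.
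\end{equation}

Condition on $Y=y$ and write $U_b=by+Z$. The vectors $Z_\pm=(Z\pm\xi)/\sqrt2$ are independent standard Gaussians, and
\[
\widetilde U=b'y+\frac{Z_++Z_-+\theta}{\sqrt2},\qquad \theta=\sqrt2\,\delta\bigl(\widehat y(by/\sqrt2+Z_+)-y\bigr).
\]
The shift $\theta$ depends only on $Z_+$. A change of variables in $Z_-$, Cauchy--Schwarz and \eqref{e:A} give
\[
\E\bigl[|f_{b'}(\widetilde U)-g(y)|\bigm|Y=y\bigr]=\E\bigl[|F_y(Z)|\,e^{\langle\theta,Z_-\rangle-|\theta|^2/2}\bigr]\le\bigl(\E F_y(Z)^2\bigr)^{1/2}\bigl(\E e^{|\theta|^2}\bigr)^{1/2}\le A\bigl(\E F_y(Z)^2\bigr)^{1/2}.
\]
Averaging over $y$ and adding \eqref{e:g1}, we obtain
\[
\E|f_{b'}(U_{b'})-f_{b'}(\widetilde U)|\le(1+A)\sqrt{I(b')}.
\]
Now $\widetilde U$ is a function of $(U_b,\xi)$. Conditioning on this pair and using \eqref{e:mart} shows that the same bound holds for $\E|f_b(U_b)-f_{b'}(\widetilde U)|$. The claim follows from the triangle inequality and \eqref{e:TVG}.
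\end{proof}

The estimator we need is the net estimator of Le Cam and Birg\'e \cite{LeCam,Birge}. The following bound is proved in Appendix~\ref{s:net}.

\begin{lemma}\label{l:net}
If $0<\delta\le b/16$, then \eqref{e:A} holds for some $\widehat y$ with $A=8\exp(128\,\delta^2r(b/32)^2)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
Given $s$, the sampler selects any $\mu_-$ on $K$ with $\cL(\mu_-,s)\le\varepsilon^2$ and outputs its law at time $\tau$. Such a distribution exists, since the true target $\mu_+$ is one.

For the gap $[b_{k-1},b_k]$, condition \eqref{e:A} holds with $A=8e^{128a_k^2}$. This follows from Lemma~\ref{l:net} if $b_k\le\frac{17}{16}b_{k-1}$. Otherwise we let $\widehat y$ be a fixed point of $K$. Since $\pi_0^+=\pi_0^-$, summing Proposition~\ref{p:gap} over the gaps gives
\[
\TV(\pi_{b_*}^+,\pi_{b_*}^-)\le18\,e^{128\max_ka_k^2}\sum_{k=1}^N\sqrt{I(b_k)} .
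\]
The sum is at most $\sqrt N\varepsilon$ by \eqref{e:Iloss}.
\end{proof}

\subsection{Proof of the Main Theorem~\ref{t:count}}
Note that $\Lambda\le b_*R\le e^J$ and $J\ge\log2$.

\begin{proof}[Proof of (1)]
If $N\ge e^J$, there is nothing to prove. Otherwise, Theorem~\ref{t:lower} and $\cR<1/5$ imply that every interval $(b,b')\subset(0,b_*)$ without grid levels satisfies
\[
(b'-b)\,r(8b')\le C_1\sqrt L
\]
for a universal $C_1$. Let $\beta_j=2^{-j}b_*$ for $0\le j\le m$, where $m\le CJ$ is the first index with $\beta_m\le1/R$. If $(\beta_j/2,\beta_j)$ contains $n_j$ levels, then it contains an empty interval of length at least $\beta_j/(2(n_j+1))$. Since $r$ is nonincreasing,
\[
(n_j+1)C_1\sqrt L\ge\frac12\beta_j\,r(8\beta_j)\ge\frac1{16}\int_{8\beta_j}^{16\beta_j}r(b)\de b .
\]
Sum over $j$ and use $\int_0^{8\beta_m}r\le8$. This gives $(N+m+1)C_1\sqrt L\ge(\Lambda-8)/16$, which proves (1).
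\end{proof}

\begin{proof}[Proof of (2)]
We may assume $L\ge512$. Take $b_1=\min\{b_*,1/R\}$, so that $a_1\le1$. Split $[b_1,b_*]$ into at most $CJ$ intervals $[\beta,\beta']$ with $\beta'\le\frac{17}{16}\beta$. Divide each of them into
\[
1+\bigl\lfloor\sqrt{512/L}\,(\beta'-\beta)\,r(\beta/32)\bigr\rfloor
\]
equal parts. The resulting grid has $a_k^2\le L/512$ for every $k$. Moreover,
\[
(\beta'-\beta)\,r(\beta/32)\le\int_\beta^{\beta'}r(v/34)\de v,\qquad \int_0^{b_*}r(v/34)\de v\le34\Lambda .
\]
Hence $N\le CJ+C\Lambda/\sqrt L\le Ce^J$. Theorem~\ref{t:upper} gives $\cR\le Ce^{J/2}\varepsilon^{3/4}$. This is at most $\varepsilon^{1/2}$ when $L/J$ exceeds a universal constant.
\end{proof}

\subsection{Proof of Corollary~\ref{c:uniform}}
Comparing volumes gives $M(\rho)\le9^d$. For the opposite bound, take a maximal subset of $\{\pm1\}^d$ with Hamming distances at least $d/4$. By Hoeffding's inequality, it has at least $e^{d/8}$ points. Scaling it by $\rho/\sqrt d$ shows that $\log M(\rho)\ge d/8$ for $\rho\le\sqrt d$. Together with $r\le R=2\sqrt d$, these bounds give the formula for $r$.

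We have $\frac{\mathrm d}{\mathrm dt}\log b(t)=-\sigma_t^{-2}$. Since $\Delta t\le c\sigma_\tau^2$, consecutive positive levels have ratio at most $e^{\Delta t/\sigma_\tau^2}\le17/16$, and so $a_k\le Ca$ for $k\ge2$. The choice of $T$ gives $a_1=2\sqrt d\,b(T)\le2$. The upper bound now follows from Theorem~\ref{t:upper}.

For the last gap, $\sigma_{\tau+\Delta t}^2\le2\sigma_\tau^2$ gives $b_N-b_{N-1}\ge c\,b_*\Delta t/\sigma_\tau^2$. Also $b_*\ge1/3$, so $b_*r(8b_*)\ge c\sqrt d$. Apply Theorem~\ref{t:lower} to this gap and use $1+b_*R\le3\sqrt d/\sigma_\tau$. \qed

\section{Discrete ODE Flows on a Coarse Grid}\label{s:RK}

In this section we prove Theorem~\ref{t:RK}. We may assume $\varepsilon_{\rm score}\le1$ and $h\le1/(Cd)$, since the bound is trivial otherwise. The formula $s_t^*(x)=(\lambda_t\E[Y\mid X_t=x]-x)/\sigma_t^2$ and its derivatives give, for $t\ge\tau$ and each coordinate $l$,
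\begin{equation}\label{e:true}
|s_t^{*(l)}(x)|\le C(1+|x_l|),\qquad |\partial_ls_t^{*(l)}|+|\partial_l^2s_t^{*(l)}|\le C .
\end{equation}
Put $\psi_k(t,x)=\partial_t^k\log q_t(x)$, so that $\nabla\psi_k=\partial_t^ks_t^*$. The next lemma is proved in Appendix~\ref{s:time}.

\begin{lemma}\label{l:time}
If $t,u\ge\tau$ and $|t-u|\le c\sigma_\tau^2/\sqrt d$, then for all functions $F_1,F_2$,
\begin{equation}\label{e:holder}
\int|F_1F_2|\,q_t\le2\|F_1\|_{L^4(q_u)}\|F_2\|_{L^2(q_u)} .
\end{equation}
For $1\le k\le p+1$ and $t\ge\tau$,
\begin{gather}
\|\psi_k\|_{L^4(q_t)}\le Cd^{k/2},\qquad \|\nabla\psi_k\|_{L^4(q_t)}\le Cd^{(k+1)/2},\label{e:moments}\\
\int_\tau^T\|\nabla\psi_k\|_{L^2(q_t)}^2\de t\le Cd^k .\label{e:budget}
\end{gather}
\end{lemma}

\subsection{The One-Step Estimate}
Fix a substep time $t$. Put $v(x)=x+\Pi s_t(x)$ and $\Psi_\theta(x)=x+\theta v(x)$ for $0\le\theta\le h$. Since $\sum_i\omega_i=1$, the update \eqref{e:scheme} is $\Psi_h$. We claim that
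\begin{equation}\label{e:onestep}
\|(\Psi_h)_\#q_t-q_{t-h}\|_1\le h\,\bigl\|\nabla\cdot\bigl(q_t(\Pi s_t-s_t^*)\bigr)\bigr\|_1+Cd^2h^2 .
\end{equation}

The $\omega_i$ are bounded on their block, so $|v(x)|\le C(\sqrt d+|x|)$ and the entries of $A=\nabla v$ are bounded by $C$. Thus $h\|A\|_F\le1/2$, the map $\Psi_\theta$ is a diffeomorphism, and $d+|x|^2\le C(d+|\Psi_\theta(x)|^2)$. Set
\[
F(\theta,x)=q_{t-\theta}(\Psi_\theta(x))\det(\id+\theta A(x)).
\]
By a change of variables, the left side of \eqref{e:onestep} equals $\|F(h,\cdot)-F(0,\cdot)\|_1$. By \eqref{e:FP}, $\partial_\theta F(0,\cdot)=\nabla\cdot(q_t(\Pi s_t-s_t^*))$.

To bound the second derivative, write $F=\int e^{\Theta}\mu(\mathrm dy)$, where
\[
\Theta=-\frac d2\log(2\pi\sigma_{t-\theta}^2)-\frac{|x+\theta v(x)-\lambda_{t-\theta}y|^2}{2\sigma_{t-\theta}^2}+\log\det(\id+\theta A).
\]
The first two $\theta$-derivatives of the first two terms are at most $C(d+|x|^2)$ in absolute value. Those of the last term are at most $|\operatorname{tr}A|+2\theta\|A\|_F^2\le Cd$ and $4\|A\|_F^2\le Cd^2$, respectively. Hence $|\partial_\theta^2F|\le C(d+|x|^2)^2F$. Changing variables again gives $\|\partial_\theta^2F\|_1\le C\,\E(d+|X_{t-\theta}|^2)^2\le Cd^2$. Taylor's formula proves \eqref{e:onestep}.

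Pushforward does not increase the $L^1$ distance. Iterating \eqref{e:onestep} over the substep times $t$ therefore gives
\begin{equation}\label{e:sum}
\|\widetilde q_\tau-q_\tau\|_1\le\|\phi-q_T\|_1+\sum_th\,\bigl(E_1(t)+E_2(t)\bigr)+CTd^2h,
\end{equation}
where
\[
E_1(t)=\bigl\|\nabla\cdot\bigl(q_t\,\Pi(s-s^*)_t\bigr)\bigr\|_1,\qquad E_2(t)=\bigl\|\nabla\cdot\bigl(q_t(\Pi s_t^*-s_t^*)\bigr)\bigr\|_1 .
\]

\subsection{Proof of Theorem~\ref{t:RK}}\

\textbf{Estimate for $E_1$.}
Let $u$ be a node of the block containing $t$. Put $e=s_u-s_u^*$ and $\epsilon_{u,l}=\|e^{(l)}\|_{L^2(q_u)}$, and let $g=q_te^{(l)}$. By \eqref{e:true},
\[
|\partial_lq_t|\le C(1+|x_l|)q_t,\qquad |\partial_l^2q_t|\le C(1+x_l^2)q_t .
\]
The functions $\partial_le^{(l)}$ and $\partial_l^2e^{(l)}$ are bounded. So \eqref{e:holder} gives $\|g\|_1\le2\epsilon_{u,l}$ and $\|\partial_l^2g\|_1\le C(1+\epsilon_{u,l})$.

Taylor's formula in the $l$-th coordinate shows that $\|\partial_lg\|_1\le2\|g\|_1/\theta+\theta\|\partial_l^2g\|_1/2$ for every $\theta>0$. Optimizing in $\theta$ yields $\|\partial_lg\|_1\le C(\epsilon_{u,l}^{1/2}+\epsilon_{u,l})$. With $\epsilon_u^2=\sum_l\epsilon_{u,l}^2$, summation over $l$ gives
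\[
\|\nabla\cdot(q_te)\|_1\le C\bigl(d^{3/4}\epsilon_u^{1/2}+d^{1/2}\epsilon_u\bigr).
\]
There are at most $pT/H$ nodes in total, and $H\sum_u\epsilon_u^2\le C\varepsilon_{\rm score}^2$. By H\"older's inequality and $\varepsilon_{\rm score}\le1$,
\begin{equation}\label{e:E1}
\sum_th\,E_1(t)\le CT^{3/4}d^{3/4}\varepsilon_{\rm score}^{1/2}.
\end{equation}

\textbf{Estimate for $E_2$.}
Let $\mathcal B$ be the block containing $t$. The operator $\Pi$ reproduces polynomials of degree less than $p$. Hence $|\Pi\varphi(t)-\varphi(t)|\le CH^{p-1}\int_{\mathcal B}|\varphi^{(p)}|$ for every smooth $\varphi$. For fixed $t$ and $x$, apply this to $\varphi(u)=\nabla\cdot(q_ts_u^*)(x)$. Integration in $x$ gives
\[
E_2(t)\le CH^{p-1}\int_{\mathcal B}\int\bigl|\Delta\psi_p(u,x)+s_t^*(x)\cdot\nabla\psi_p(u,x)\bigr|\,q_t(x)\de x\de u .
\]
By \eqref{e:FP}, $\psi_1=\Delta\psi_0+|\nabla\psi_0|^2+x\cdot\nabla\psi_0+d$. Differentiating $p$ times in time, we find
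\[
\Delta\psi_p=\psi_{p+1}-x\cdot\nabla\psi_p-\sum_{k=0}^p\binom pk\nabla\psi_{p-k}\cdot\nabla\psi_k .
\]
With \eqref{e:true}, this yields
\[
|\Delta\psi_p+s_t^*\cdot\nabla\psi_p|\le|\psi_{p+1}|+C(\sqrt d+|x|)|\nabla\psi_p|+C\sum_{k=1}^{p-1}|\nabla\psi_{p-k}||\nabla\psi_k| .
\]
Applying \eqref{e:holder} and \eqref{e:moments} to each term, we get
\[
E_2(t)\le CH^{p-1}d^{(p+1)/2}\int_{\mathcal B}\Bigl(1+\sum_{k=1}^pd^{-k/2}\|\nabla\psi_k(u,\cdot)\|_{L^2(q_u)}\Bigr)\de u .
\]
The right side is the same for all $n$ substeps of the block. Summing, and using Cauchy--Schwarz with \eqref{e:budget}, gives
\begin{equation}\label{e:E2}
\sum_th\,E_2(t)\le CT\,H^pd^{(p+1)/2}.
\end{equation}
Substituting \eqref{e:E1} and \eqref{e:E2} into \eqref{e:sum} proves the theorem. \qed

\section{Conclusion}
The training grid limits every sampler, whatever its order or cost. For each compact support, the number of levels needed is given by an entropy integral divided by $\sqrt{\log(1/\varepsilon)}$. On the cube, the grid spacing required in \cite{HHL} can be relaxed from about $d^{-1}$ to about $d^{-1/2}$ within the class of explicit Runge--Kutta schemes. A polynomially larger spacing requires a superpolynomially small loss. We have not determined the optimal constants in Theorem~\ref{t:count}. We also do not know whether its bound can be attained with polynomially many score evaluations, or whether a Runge--Kutta scheme can adapt to $r_K$.

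\appendix

\section{Proof of Lemma~\ref{l:net}}\label{s:net}

Put $\rho=4r(b/32)+8/b$ and $v=b/\sqrt2$. Let $S$ be a maximal $\rho$-separated subset of $K$. Let $\widehat y(u)$ minimize $|u-vy'|$ over $y'\in S$, with ties broken in a fixed order. Fix $y\in K$, and choose $y_0\in S$ with $|y_0-y|\le\rho$.

We first count the points of $S$ near $y$. The part of $K$ in a ball of radius $2\rho'$ is covered by at most $M(\rho')$ balls of radius $\rho'$, centered at a maximal $\rho'$-separated subset of it. Apply this repeatedly, from radius $2^j\rho$ down to radius $\rho/4$. Every radius used exceeds $r(b/32)$, and each final ball contains at most one point of $S$. By \eqref{e:r},
\[
\#\{y'\in S:|y'-y|\le2^j\rho\}\le\prod_{i=-2}^{j-1}M(2^i\rho)\le\exp\bigl(4^jb^2\rho^2/1024\bigr).
\]

Next let $y'\in S$ with $\zeta=|y'-y|\ge2\rho$. If $\widehat y(vy+Z)=y'$, then comparison with $y_0$ gives $2\langle Z,y'-y_0\rangle\ge v(\zeta^2-\rho^2)$. Since $|y'-y_0|\le\zeta+\rho$, this event has probability at most
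\[
\exp\bigl(-v^2(\zeta-\rho)^2/8\bigr)\le\exp(-b^2\zeta^2/64).
\]
As $2\delta^2\le b^2/128$, the point $y'$ contributes at most $e^{-b^2\zeta^2/128}$ to the expectation in \eqref{e:A}. Group these points according to $2^{j-1}\rho\le\zeta<2^j\rho$ with $j\ge2$. Since $b\rho\ge8$, their total contribution is at most
\[
\sum_{j\ge2}\exp\bigl(-4^jb^2\rho^2/1024\bigr)\le\sum_{j\ge2}e^{-4^{j-2}}<1 .
\]
The event $|\widehat y-y|<2\rho$ contributes at most $e^{8\delta^2\rho^2}\le\exp(4+256\,\delta^2r(b/32)^2)$. The lemma follows because $e^4+1<64$. \qed

\section{Time Derivative Estimates on the Forward Density}\label{s:time}

We prove Lemma~\ref{l:time}. Let $\kappa_z(x\mid y)$ be the Gaussian density with mean $\lambda_zy$ and covariance $\sigma_z^2\id$. Both $\kappa_z$ and $q_z=\int\kappa_z(\cdot\mid y)\mu(\mathrm dy)$ extend holomorphically to $\operatorname{Re}z>0$.

\smallskip
\textbf{Density ratios.}
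Fix $m\ge1$, $t\ge\tau$ and $y\in[-1,1]^d$. Under $\kappa_t(\cdot\mid y)$, the ratio $\kappa_z/\kappa_t$ is a product of $d$ independent factors
\[
(1+\beta)^{-1/2}\exp\Bigl(\frac{Z_l^2}2-\frac{(Z_l-\alpha_l)^2}{2(1+\beta)}\Bigr),\qquad \alpha_l=\frac{(\lambda_z-\lambda_t)y_l}{\sigma_t},\quad \beta=\frac{\sigma_z^2}{\sigma_t^2}-1 .
\]
Here $|\alpha_l|,|\beta|\le2|z-t|/\sigma_\tau^2$. The $m$-th absolute moment of one factor is a smooth function of $(\alpha_l,\beta)\in\mathbb C^2$ near the origin, where it equals $1$. Its gradient vanishes there, because the factor is identically $1$ at the origin and has mean $1$ nearby. So this moment is $1+O_m(|\alpha_l|^2+|\beta|^2)$. Taking the product, we find $c_m>0$ depending only on $m$ such that
\[
\|\kappa_z/\kappa_t\|_{L^m(\kappa_t)}\le2\qquad\text{whenever}\quad |z-t|\le c_m\sigma_\tau^2/\sqrt d .
\]
The ratios $q_z/q_t$ and $\nabla q_z/q_t$ are the conditional expectations, given $X_t=x$, of $\kappa_z/\kappa_t$ and $(\kappa_z/\kappa_t)(\lambda_zY-x)/\sigma_z^2$. After decreasing $c_m$, Jensen's inequality and Cauchy--Schwarz give, on the same disc,
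\begin{equation}\label{e:ratio}
\|q_z/q_t\|_{L^m(q_t)}\le2,\qquad \|\nabla q_z/q_t\|_{L^m(q_t)}\le C_m\sqrt d .
\end{equation}
The first bound with $m=4$ and H\"older's inequality give \eqref{e:holder}.

\smallskip
\textbf{Moments.}
Cauchy's formula and \eqref{e:ratio} yield, for $0\le j\le p+1$,
\begin{equation}\label{e:cauchy}
\|\partial_t^jq_t/q_t\|_{L^m(q_t)}\le C_md^{j/2},\qquad \|\partial_t^j\nabla q_t/q_t\|_{L^m(q_t)}\le C_md^{(j+1)/2}.
\end{equation}
Give $\partial_t^jq_t/q_t$ the weight $j$. For $k\ge1$, the function $\psi_k$ is a fixed polynomial in these ratios, homogeneous of weight $k$. Likewise, $\nabla\psi_k=\partial_t^k(\nabla q_t/q_t)$ is a sum over $0\le j\le k$ of $\partial_t^j\nabla q_t/q_t$ times such a polynomial of weight $k-j$. H\"older's inequality now gives \eqref{e:moments}.

\smallskip
\textbf{The integrated bound.}
Let $W=(d^{-j/2}\partial_t^jq_t/q_t)_{1\le j\le k}$. Then $\psi_k=d^{k/2}P_k(W)$ for a fixed polynomial $P_k$ of degree at most $k$. Hence
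\begin{equation}\label{e:psiW}
|\nabla\psi_k|^2\le Cd^k(1+|W|^2)^{k-1}\|\nabla W\|_F^2 .
\end{equation}
The equation $\partial_tq=\Delta q+\nabla\cdot(xq)$ is linear and autonomous, so each $q_tW_j$ solves it too. It follows that $\partial_tW_j=\Delta W_j+(x+2s_t^*)\cdot\nabla W_j$. For $\Phi(W)=(1+|W|^2)^k$, integration by parts then gives
\[
\frac{\mathrm d}{\mathrm dt}\int\Phi(W)\,q_t=-\sum_{l=1}^d\int\bigl\langle\partial_lW,\nabla^2\Phi(W)\,\partial_lW\bigr\rangle\,q_t\le-2k\int(1+|W|^2)^{k-1}\|\nabla W\|_F^2\,q_t .
\]
There are no boundary terms, since $q_t$ has Gaussian decay while $W$ and its derivatives grow polynomially. Integrate over $[\tau,T]$. By \eqref{e:cauchy}, $\int\Phi(W)q_\tau\le C$, and \eqref{e:psiW} gives \eqref{e:budget}. \qed

\end{document}
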